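# Best Item Discovery Takes d log log n Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding a user's favorite item should take fewer queries than learning the user's whole ranking. We determine its cost in the model on which Tosh and Hsu test interactive structure discovery: $n$ random unit vectors in $\mathbb R^d$, a Gaussian preference vector, and pairwise comparisons. For $d^2\le n\le e^d$, the best item takes $\Theta(d\log(\log n/\log d))$ noiseless comparisons, against $\Omega(d\log n)$ for the ranking. When $n$ is superpolynomial in $d$, there is a sharp threshold at $\frac d2\log_2(\log n/\log d)$ queries. It cannot be lowered by asking arbitrary halfspace questions, or questions from any fixed family of polynomial VC dimension. Under logit noise, the complexity is $\Theta(d\log n/\log d)$.

## 1 Introduction

An interactive learner is often asked for one aspect of a structure, rather than all of it. Tosh and Hsu (2020) formalized this as *interactive structure discovery* and gave a general algorithm, NDBAL, whose cost is governed by the average splitting index. They showed that for clusterings of the line, discovery can be exponentially cheaper than estimation. In their simulations, the discovery task is to find the best of $n$ random items under an unknown linear utility. Their theory does not determine how much can be saved there.

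Several nearby problems have been studied. Jamieson and Nowak (2011) showed that ranking $n$ objects embedded in $\mathbb R^d$ requires order $d\log n$ comparisons. Cohen-Addad et al. (2025) find the best item with $O(\kappa\log\kappa\log n)$ comparisons, where the conic dimension $\kappa$ exceeds $d$ for generic items. For noisy linear feedback, Katz-Samuels et al. (2020) give a Gaussian-width lower bound for a non-interactive estimator, and Maiti et al. (2026) give adaptive lower bounds for several structured sets of arms. Face counting gives lower bounds for linear decision trees on worst-case inputs (Yao and Rivest, 1980; Grigoriev et al., 1996).

For random items, a typical user and a constant probability of success, the only earlier lower bound that we know to apply is the counting bound of about $\log_2 n$. The difficulty is that the answer carries only $\log_2 n$ bits, and users who share a favorite item can have almost unrelated preferences.

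In this work, we show that a learner cannot obtain those few bits without also estimating the preference vector, in a weak sense. The required angular accuracy is about $\sqrt{\log d/\log n}$ for $n\le e^d$, and this accuracy also suffices. We obtain matching upper and lower bounds, with the exact leading constant in the noiseless case.

### 1.1 Paper organization

Section 2 describes the model. Section 3 gives a learner that estimates the preference vector coarsely and then examines a short list of items. Section 4 states the lower bounds and the resulting query complexities, and Section 5 works through some special cases. All proofs are in the appendix.

## 2 Best item discovery

### 2.1 Items, atoms and responses

Let $\mu$ be the uniform distribution on $S^{d-1}$ and let $\nu=\mathcal N(0,I_d)$. The items $x_1,\dots,x_n\sim\mu$ and the target $w^*\sim\nu$ are independent, and we write $u^*=w^*/\|w^*\|$. The learner sees all the items, makes $T$ adaptive queries, and succeeds if it outputs $\arg\max_i\langle w^*,x_i\rangle$.

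Unless we say otherwise, an atomic question, or *atom*, is a pair of indices $i<j$. We consider two kinds of response.

- **Noiseless.** The response is the sign of $\langle w^*,x_i-x_j\rangle$.
- **Logit.** Item $i$ is preferred with probability $1/(1+e^{-\sigma\langle w^*,x_i-x_j\rangle})$, independently on each query. Here $\sigma>0$ is fixed. After rescaling $w^*$, this is the model simulated by Tosh and Hsu (2020, Section 6).

Let $S_T$ be the best success probability achievable with $T$ queries, averaged over the items, the target and the responses. Randomization does not help on average, so a learner is a binary tree of depth $T$ that may depend arbitrarily on the items. In particular, $S_T\to0$ means that on almost all item sets, every learner almost always fails.

Throughout, $n\ge d^2$ and limits are taken as $d\to\infty$. Define
$$k=\frac{d-1}{2},\qquad L=k\,(n^{1/k}-1),\qquad R=\frac{L}{\ln d},\qquad T^*=\frac d2\log_2R .$$
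Since $\ln n\le L\le n^{1/k}\ln n$, we have
$$R\ge2\qquad\text{and}\qquad T^*\le dR=o(n).\tag{1}$$
For $n\le e^d$ and large $d$ we also have $L\le4\ln n$, so $R$ is within a factor 4 of $\ln n/\ln d$. Moreover, $R\to\infty$ if and only if $\ln n/\ln d\to\infty$.

### 2.2 The cost of the whole structure

Our baseline is the following average-case counterpart of the bound of Jamieson and Nowak (2011).

**Lemma 1.** *A learner that makes at most $\frac13d\log_2n$ queries outputs the full ranking correctly with probability $o(1)$.*

Theorem 9 of Tosh and Hsu (2020) does not get below this order for the best item. Its guarantee is at least of order $d_G\log(1/\tau)$. Here $d_G=d$ is the graph dimension, and $\tau$ is the fraction of atoms guaranteed to split a distribution of large average diameter. Two rankings that differ only in their top two positions have different best items and disagree on one atom. Thus $\tau\le1/\binom n2$, and the guarantee is at least of order $d\log n$. Their lower bound, Theorem 10, concerns the worst target.

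## 3 Discovery by coarse estimation

### 3.1 Finding a short list

How accurately must we know $w^*$? A coarse estimate may not rank the best item first, but it can still rule out nearly every competitor.

**Lemma 2.** *Fix $\delta\in(0,1)$ and let $\theta=(8R)^{-1/2}$. Suppose a procedure reads only the first $o(n)$ items and outputs a bounded number of unit vectors. Suppose that with probability at least $1-\delta$, one of them is within angle $\theta$ of $u^*$. Then, with no further queries, we can list at most $\sqrt d$ items that include the best one with probability at least $1-3\delta-o(1)$.*

### 3.2 Finding a balanced query

To get the optimal constant, almost every query must yield almost a full bit. Write
$$B(u)=\{w\in S^{d-1}:|\langle w,u\rangle|\ge\cos\theta\}$$
for the double cap around $u$. A direction $z$ is *$\zeta$-balanced* for a distribution if the mass of $\{w:\langle w,z\rangle>0\}$ is within $2\sqrt\zeta$ of $1/2$. The next lemma adapts the random-plane argument of Dasgupta (2005).

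**Lemma 3.** *Let $0<\theta\le1/4$ and $0<\zeta<1/16$. Suppose a distribution has a density with respect to $\mu$ and gives every $B(u)$ mass at most $\zeta$. Then a uniformly random direction is $\zeta$-balanced for it with probability at least $\zeta\theta/7$.*

Thus we can always either record a promising guess or find a balanced query.

> **Algorithm 1: LOCALIZE**
>
> **Input:** $\theta$, $\zeta$, and budgets $J,T,m$.
>
> Initialize $V=S^{d-1}$ and repeat:
>
> 1. If some $u$ has $\mu(B(u)\cap V)>\zeta\mu(V)$, output $\pm u$ and remove $B(u)$ from $V$.
> 2. Otherwise, read unused pairs $(x_{2j-1},x_{2j})$ in order until the difference of a pair is $\zeta$-balanced for $\mu|_V$. Query that pair, and intersect $V$ with the halfspace given by the response.
>
> Halt after $J$ removals, after $T$ queries, when more than $m$ pairs would be needed, or when $\mu(V)=0$.

We analyze LOCALIZE by counting sign patterns on the pairs it reads. This argument is due to Freund et al. (1997) and is also used by Tosh and Hsu (2020).

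**Lemma 4.** *For all $\epsilon,\delta\in(0,1)$ there is a constant $C$ such that the following holds for large $d$, all $0<\theta\le1/4$, and noiseless responses. With query budget*
$$T=\lceil(1+\epsilon)\,d\log_2(1/\theta)+Cd\rceil$$
*and suitable $\zeta,J,m$, LOCALIZE reads at most $CT/\theta$ items and outputs at most $C$ vectors. With probability at least $1-\delta$, one of these vectors is within angle $\theta$ of $u^*$.*

## 4 Theoretical guarantees

### 4.1 Discovery forces estimation

Could a learner that aims directly at the best item skip the estimation stage? We show that it cannot, under a condition that holds for both kinds of comparison with $M=\binom n2$.

**Assumption 1.** There are $M\ge2$ atoms, fixed before the items are drawn. Each names at most two indices and has a binary response whose law depends only on $w^*$ and the named items. Responses are independent given $w^*$ and the items.

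Let $w$ be a fresh draw from the learner's final posterior, and let $\Phi$ be the angle between $w$ and $w^*$.

**Theorem 5.** *For every $\delta\in(0,1)$ there is a $c>0$ such that the following holds under Assumption 1, for large $d$ and $1\le T\le cn$. With probability at least $1-\delta$ over the items, every $T$-query learner that succeeds on these items with probability at least $\delta$ satisfies*
$$\mathbb E\exp\!\big(-0.9\,L\tan^2(\Phi/2)\big)\ \ge\ \frac{c}{T\ln M}.$$
*The expectation is conditional on the items.*

When $T\ln M$ is polynomial in $d$, this says that $\Phi=O(R^{-1/2})$ with at least inverse-polynomial probability. Up to a constant, that is the angle in Lemma 2.

Here is the idea. Call an item *good* if it lies in a cap around $u^*$ of measure $s/n$, where $s$ is a large constant. Suppose the posterior is spread out. Then a fresh set of items would contain $s$ good ones in expectation, and nearly all of this expectation would come from items that are individually unlikely to be good. There are few possible transcripts, so concentration lets us find the same contribution from unlikely items among the actual items, for all transcripts at once. But on average over the learner's leaves, the expected number of good items is exactly $s$. Almost nothing is left for an item that is likely to be good.

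Taking a union bound over query sequences, rather than strategies, is familiar from active testing (Balcan et al., 2012). The concentration step is in the spirit of strong soft covering (Goldfeld et al., 2016). Our guiding analogy was a relay that must compress a signal without knowing the codebook (Sanderovich et al., 2008).

To use Theorem 5, we need to know how quickly a posterior can concentrate.

**Lemma 6.** *Fix the items, a $T$-query learner and $\varphi\in(0,\pi/2]$.*

*(a) Under Assumption 1, $\Pr(\Phi\le\varphi)\le2^T\sin^{d-1}\varphi$.*

*(b) With logit responses, $\Pr(\Phi\le\varphi)\le e^{-d/2}+\big(4e(1+\sigma^2T/d)\big)^{d/2}\sin^{d-1}\varphi$.*

### 4.2 Noiseless comparisons

We can now state the main result.

**Theorem 7.** *Suppose responses are noiseless and $n\ge d^2$.*

*(a) There is an absolute constant $c>0$ such that $S_T\to0$ if $T\le cT^*$. For every $\delta>0$ there is a $C$ such that $S_T\ge1-\delta$ for large $d$ if $T\ge CT^*$.*

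*(b) If $\ln n/\ln d\to\infty$, then for every fixed $\epsilon\in(0,1)$,*
$$S_T\to0\ \text{ if }\ T\le(1-\epsilon)T^*,\qquad S_T\to1\ \text{ if }\ T\ge(1+\epsilon)T^*.$$

Thus the order $d\log n$ of Section 2.2 can be improved to $T^*$, and no further.

In the learner that attains the threshold, all but $\sqrt d$ of the queries come from LOCALIZE, which sees the objective only through the accuracy $\theta$. No way of tailoring queries to the objective, including NDBAL with any structure distance, improves its leading constant. This is a statement about queries: we do not claim that LOCALIZE is computationally efficient.

### 4.3 Richer atomic questions

One might suspect that comparisons are simply poor questions. In fact, far richer questions do no better.

**Theorem 8.** *Fix $b\ge1$ and $\epsilon\in(0,1)$, and suppose $\ln n/\ln d\to\infty$. Let $\mathcal A$ be a family of measurable subsets of $\mathbb R^d$ with VC dimension at most $d^b$, fixed before the items are drawn. With probability $1-o(1)$ over the items, every learner that asks at most $(1-\epsilon)T^*$ questions of the form "is $w^*\in H$?", with $H\in\mathcal A$, succeeds with probability $o(1)$.*

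The learner may use all the items in choosing each $H$. The theorem covers arbitrary halfspaces and polynomial threshold functions of bounded degree. Some restriction on $\mathcal A$ is necessary, since unrestricted questions reveal the index of the best item in $\lceil\log_2n\rceil$ steps.

### 4.4 Logit comparisons

With noise, estimation becomes more expensive, and by Theorem 5 so does discovery.

**Theorem 9.** *Suppose responses are logit and $d^2\le n\le e^d$. There is a $c=c(\sigma)>0$ such that $S_T\to0$ if $T\le c\,d\ln n/\ln d$. For every $\delta>0$ there is a $C=C(\sigma,\delta)$ such that $S_T\ge1-\delta$ for large $d$ if $T\ge C\,d\ln n/\ln d$.*

We do not determine the leading constant in this case.

## 5 Illustrative examples

The table gives the number of queries needed for any fixed success probability in $(0,1)$.

| Items $n$ | Bits in the answer | Best item, noiseless | Best item, logit | Full ranking |
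|---|---|---|---|---|
| $d^2$ | $2\log_2d$ | $\Theta(d)$ | $\Theta(d)$ | $\Omega(d\log d)$ |
| $2^{\sqrt d}$ | $\sqrt d$ | $(\frac14+o(1))\,d\log_2d$ | $\Theta(d^{3/2}/\log d)$ | $\Omega(d^{3/2})$ |
| $2^d$ | $d$ | $(\frac12+o(1))\,d\log_2d$ | $\Theta(d^2/\log d)$ | $\Omega(d^2)$ |

**Approximate best items.** Tosh and Hsu also consider finding an item close to the best one in Euclidean distance. If $\ln n=o(d)$, then by Lemma 10(a) below, all pairwise distances exceed 1 with probability at least $1-n^2(3/4)^k\to1$. Our lower bounds therefore also apply to finding an item within distance 1 of the best.

**Nearest neighbors.** The best item is the nearest neighbor of $u^*$. Theorems 7 and 8 thus determine the depth of a linear decision tree that answers most nearest neighbor queries on random spherical data. For $2^d$ points, it is $(\frac12+o(1))\,d\log_2d$, even with unlimited preprocessing and space.

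## A Spherical caps

Estimates for caps and their intersections are standard (see Becker et al., 2016). We need versions that lose no polynomial factors, so we prove them here.

Define the *level* of $q\in[0,1)$ to be $a(q)=-k\ln(1-q^2)$. The inverse function is $r(a)=\sqrt{1-e^{-a/k}}$. For a unit vector $u$, let $G(a)=\mu\{x:\langle u,x\rangle\ge r(a)\}$.

Given a constant $s\ge1$, define $A$ by $G(A)=s/n$, and put
$$t=r(A),\qquad\Lambda=\frac{kt^2}{1-t^2}=k(e^{A/k}-1),\qquad C(w)=\{x\in S^{d-1}:\langle w,x\rangle\ge t\|w\|\}.$$

**Lemma 10.**

*(a) For $a,h>0$,*
$$e^{-h}\sqrt{\frac a{a+h}}\ \le\ e^{-h}\frac{r(a)}{r(a+h)}\ \le\ \frac{G(a+h)}{G(a)}\ \le\ e^{-h}.$$
*Also $c_0e^{-a}/\sqrt{\min(k,a+1)}\le G(a)\le e^{-a}$ for an absolute constant $c_0>0$. In particular, a cap of angular radius $\varphi\le\pi/2$ has measure at most $\sin^{d-1}\varphi$.*

*(b) $(1-o(1))L\le\Lambda\le L$.*

*(c) If $w,w'$ are at angle $\varphi$, then $\mu(C(w)\cap C(w'))\le\frac sn\exp(-\Lambda\tan^2(\varphi/2))$.*

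*Proof.* (a) The density of $\langle u,x\rangle$ is $c_d(1-q^2)^{k-1}$, where $c_d=\Theta(\sqrt d)$. Changing variables gives
$$G(a)=\frac{c_d}{2k}\int_a^\infty\frac{e^{-y}}{r(y)}\,dy.$$
The function $\ln r$ is increasing and concave, so $1\le r(y+h)/r(y)\le r(a+h)/r(a)$ for $y\ge a$. Shifting the integral by $h$ gives the last two inequalities of the chain. The first holds because $r^2$ is concave and vanishes at 0.

Letting $a\to0$ in the upper bound gives $G(h)\le e^{-h}$. The statement about caps follows since $e^{-a(\cos\varphi)}=\sin^{d-1}\varphi$. For the lower bound on $G(a)$, integrate over $[a,a+1]$ and use $r(y)\le\min(1,\sqrt{y/k})$.

(b) By (a), $D=\ln n-A$ satisfies $0\le D\le\frac12\ln\min(k,1+\ln n)+O(1)$. Using $1/(1-e^{-y})\le1+1/y$, we get
$$0\le1-\frac\Lambda L=\frac{1-e^{-D/k}}{1-e^{-(\ln n)/k}}\le\frac Dk+\frac D{\ln n}\to0 .$$

(c) If $\varphi=\pi$, the caps are disjoint. Otherwise, a point in both caps has inner product at least $t'=t/\cos(\varphi/2)$ with the unit bisector of $w$ and $w'$. If $t'\ge1$, the intersection has measure zero. If $t'<1$, then by (a) its measure is at most
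$$\frac sn\left(\frac{1-t'^2}{1-t^2}\right)^k=\frac sn\left(1-\frac\Lambda k\tan^2\frac\varphi2\right)^k\le\frac sn\,e^{-\Lambda\tan^2(\varphi/2)}.\qquad\square$$

## B Proofs from Section 2

### B.1 Proof of Lemma 1

Given the items, let $Q$ be the probability that two independent draws from $\nu$ induce the same ranking. A learner has at most $2^T$ possible outputs. By Cauchy–Schwarz, their total probability is at most $\sqrt{2^TQ}$.

Let $m=\lfloor n/2\rfloor$. Two vectors at angle $\varphi$ agree on $m$ disjoint random pairs with probability $(1-\varphi/\pi)^m$. For independent draws from $\nu$, Lemma 10(a) gives $\Pr(\varphi\le y)\le y^{d-1}$ for all $y\ge0$. Therefore, for large $d$,
$$\mathbb EQ\le\mathbb Ee^{-m\varphi/\pi}=\int_0^\infty e^{-y}\Pr\Big(\varphi\le\frac{\pi y}m\Big)dy\le\Big(\frac{\pi d}m\Big)^{d-1}\le\Big(\frac7{\sqrt n}\Big)^{d-1}.$$
The success probability is at most $\sqrt{2^T\,\mathbb EQ}$, which tends to zero when $2^T\le n^{d/3}$. $\square$

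## C Proofs from Section 3

### C.1 Proof of Lemma 2

Say the procedure reads only the first $m=o(n)$ items. Take $s=1+\ln(1/\delta)$ in Appendix A, and set
$$K=\delta^{-1/2},\qquad t'=t\Big(1-\frac{\theta^2}2-\frac{K\theta}{\sqrt{2\Lambda}}\Big).$$
Since $\theta\le1/4$ and $\Lambda\to\infty$, we have $t'\ge t/2$ for large $d$. List every $i>m$ such that $\langle\hat u,x_i\rangle\ge t'$ for some output vector $\hat u$. The items with $i>m$ are independent of the target and the outputs.

*Size of the list.* Let $h=A-a(t')$. Then
$$h=k\ln\frac{1-t'^2}{1-t^2}\le\Lambda\Big(1-\frac{t'^2}{t^2}\Big)\le\Lambda\theta^2+K\theta\sqrt{2\Lambda}\le2\Lambda\theta^2+\frac{K^2}2\le\frac{\ln d}4+\frac{K^2}2 .$$
By Lemma 10(a), each output vector contributes at most $nG(a(t'))\le se^ht/t'=O(d^{1/4})$ items in expectation. So the list has more than $\sqrt d$ items with probability $o(1)$, and in that case we truncate it.

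*Contents of the list.* Condition on the target and the outputs, and suppose that
$$\hat u=u^*\cos\varphi+e\sin\varphi,$$
where $0\le\varphi\le\theta$ and $e\perp u^*$ is a unit vector. Write the best item with index above $m$ as $x=qu^*+\sqrt{1-q^2}\,\xi$. The vector $\xi$ is uniform on the unit sphere orthogonal to $u^*$.

We have $\Pr(q<t)=(1-s/n)^{n-m}\le\delta+o(1)$. Also $\mathbb E\langle e,\xi\rangle^2=1/(2k)$, so $\langle e,\xi\rangle\ge-K/\sqrt{2k}$ with probability at least $1-\delta$. When this holds and $q\ge t$,
$$\langle\hat u,x\rangle\ge t\cos\theta-K\theta\sqrt{\frac{1-t^2}{2k}}\ge t',$$
so $x$ is listed. Finally, $x$ is the overall best item with probability $1-m/n$. Adding the failure probabilities finishes the proof. $\square$

### C.2 Proof of Lemma 3

Call the distribution $P$. Draw $z,z'\sim\nu$ independently, and let $\psi(w)$ be the polar angle of $W(w)=(\langle w,z\rangle,\langle w,z'\rangle)$. Put $\alpha=\zeta\theta/2$. Say that $w,w'$ *collide* if $\psi(w)$ and $\psi(w')$ are within $\alpha$ of each other modulo $\pi$.

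Fix unit vectors $w,w'$ at an angle $\varphi$ with $\sin\varphi\ge\sin\theta$. Then $W(w')=W(w)\cos\varphi+Z\sin\varphi$, where $Z$ is a standard planar Gaussian independent of $W(w)$. Let $Z_1,Z_2$ be its components parallel and orthogonal to $W(w)$. A collision requires
$$|Z_2|\sin\varphi\le\tan\alpha\cdot\big|\,\|W(w)\|\cos\varphi+Z_1\sin\varphi\,\big|.$$
The last factor is independent of $Z_2$ and has second moment at most 2. The collision probability is therefore at most
$$\frac2{\sqrt\pi}\cdot\frac{\tan\alpha}{\sin\theta}\le\frac{2\alpha}\theta=\zeta .$$

For independent $w,w'\sim P$, the hypothesis gives $\Pr(\sin\varphi<\sin\theta)\le\zeta$. By Markov's inequality, with probability at least $1/2$ over $z,z'$, two draws from $P$ collide with probability at most $4\zeta$. For such $z,z'$, the law of $\psi(w)$ modulo $\pi$ gives every arc of length $\alpha$ mass at most $2\sqrt\zeta$.

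Let $z_y=z\cos y+z'\sin y$ and $F(y)=P\{w:\langle w,z_y\rangle>0\}$. The function $F$ is continuous and $F(y+\pi)=1-F(y)$, so $F(y_0)=1/2$ for some $y_0$. If $y$ is within $\alpha$ of $y_0$ modulo $\pi$, the bound on arcs gives $|F(y)-1/2|\le2\sqrt\zeta$.

Thus for uniform $y$, the direction $z_y$ is balanced with probability at least $\frac12\cdot\frac{2\alpha}\pi\ge\zeta\theta/7$. Since $z_y\sim\nu$, the lemma follows. $\square$

### C.3 Proof of Lemma 4

Choose $\zeta<1/16$ so small that $g=-\log_2(\frac12+2\sqrt\zeta)$ exceeds $1/(1+\epsilon)$. Set
$$J=\lceil\zeta^{-1}\ln(3/\delta)\rceil,\qquad m=\lceil21T/(\delta\zeta\theta)\rceil .$$

The target stays in $V$ until it is caught in a removed double cap, in which case we succeed. With the $m$ pairs fixed, the algorithm is a finite tree. The set $V$ at a node consists, up to null sets, of the targets that reach that node uncaught. Halting with $u^*\in V$ and $\mu(V)=0$ has probability zero. There are three other ways to fail.

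*Too many pairs.* The difference of a fresh pair has a uniformly random direction. By Lemma 3, each of the at most $T$ searches reads at most $7/(\zeta\theta)$ pairs in expectation. By Markov's inequality, the pairs run out with probability at most $\delta/3$.

*Surviving $J$ removals.* For each $j$, the nodes at which the $j$th removal occurs have disjoint sets $V$, and each loses at least a $\zeta$ fraction of its measure. The target thus survives $J$ removals with probability at most $(1-\zeta)^J\le\delta/3$.

*Surviving $T$ queries.* After $T$ queries, $\mu(V)\le2^{-gT}$. The run is determined by the signs of $u^*$ on the $m$ difference vectors. Since $m\ge d$, Sauer's lemma gives at most $(em/d)^d$ sign patterns. Writing $y=T/d$, this failure has probability at most
$$\Big(\frac{em}d\Big)^d2^{-gT}\le\Big(\frac{60\,y\,2^{-gy}}{\delta\zeta\theta}\Big)^d .$$
By our choice of $g$, there is a constant $C_1=C_1(\epsilon)$ with
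$$y2^{-gy}\le C_12^{-y/(1+\epsilon)}\le C_1\theta\,2^{-C/(1+\epsilon)}.$$
For large enough $C$, the failure probability is at most $2^{-d}\le\delta/3$.

The algorithm reads at most $2m$ items and outputs at most $2J$ vectors. Enlarging $C$ gives the stated bounds. $\square$

## D Proofs from Section 4

### D.1 Proof of Theorem 5

Take $s=\ln(8/\delta^2)$ in Appendix A, suppose $T\le\delta n/(16s)$, and set
$$\lambda=\frac{\delta^2}{128\,s\,\ln\!\big(2(2M)^T/\delta\big)}\ \le\ \frac\delta8 .$$

*Step 1: the cap usually contains an item.* Given the items, let $U$ be the probability that $C(w^*)$ contains none of them. Then $\mathbb EU=(1-s/n)^n\le\delta^2/8$. So with probability at least $1-\delta/2$,
$$U\le\delta/4.\tag2$$

*Step 2: a single transcript.* A transcript $z$ is any sequence of $T$ atoms together with responses. There are at most $(2M)^T$ transcripts. Let $I_z$ be the set of at most $2T$ indices named in $z$. Let $\ell_z(w)$ be the product of the probabilities of the responses in $z$ under target $w$. Put
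$$P_z=\int\ell_z\,d\nu,\qquad d\nu_z=\frac{\ell_z\,d\nu}{P_z},$$
with $\nu_z=\nu$ if $P_z=0$. These objects depend only on $z$ and the items indexed by $I_z$. In particular, they do not depend on a learner.

Define
$$p_z(x)=\nu_z\{w:x\in C(w)\},\qquad f_z=\min(p_z,\lambda),\qquad\kappa_z=\mathbb E_{w,w'\sim\nu_z}\,e^{-\Lambda\tan^2(\angle(w,w')/2)},$$
where $w,w'$ are independent. By Fubini's theorem and Lemma 10(c),
$$\int p_z\,d\mu=\frac sn,\qquad\int p_z^2\,d\mu\le\frac sn\kappa_z .$$
Since $p_z-f_z\le p_z^2/\lambda$, it follows that
$$\frac sn\Big(1-\frac{\kappa_z}\lambda\Big)\le\int f_z\,d\mu\le\frac sn,\qquad\int f_z^2\,d\mu\le\frac{\lambda s}n.\tag3$$

*Step 3: all transcripts at once.* Independent nonnegative variables $Y_i$ satisfy
$$\Pr\Big(\sum Y_i\le\sum\mathbb EY_i-\Delta\Big)\le\exp\Big(-\frac{\Delta^2}{2\sum\mathbb EY_i^2}\Big),$$
by the Chernoff method and the inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$.

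Fix $z$ and condition on the items indexed by $I_z$. Apply this bound to $Y_i=f_z(x_i)$ for $i\notin I_z$, with $\Delta=\delta/8$. By (3), the means sum to at least $s-s\kappa_z/\lambda-2Ts/n$, and the second moments sum to at most $\lambda s$. By our choice of $\lambda$, the failure probability is at most $\frac\delta2(2M)^{-T}$.

Since $2Ts/n\le\delta/8$, a union bound shows that with probability at least $1-\delta/2$,
$$\sum_{i=1}^nf_z(x_i)\ \ge\ s-\frac{s\kappa_z}\lambda-\frac\delta4\qquad\text{for every transcript }z.\tag4$$

*Step 4: averaging over leaves.* Fix items satisfying (2) and (4), and fix any learner. From now on, $z$ ranges over its leaves. Leaf $z$ has probability $P_z$ and posterior $\nu_z$, and $\sum_zP_z\nu_z=\nu$. By rotation invariance, $\nu\{w:x\in C(w)\}=s/n$ for every unit vector $x$. Hence
$$\sum_zP_z\sum_{i=1}^np_z(x_i)=s.$$
Put $\bar\kappa=\sum_zP_z\kappa_z$. Subtracting the average of (4) gives
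$$\sum_zP_z\sum_{i=1}^n(p_z-f_z)(x_i)\ \le\ \frac{s\bar\kappa}\lambda+\frac\delta4.\tag5$$

Let $i(z)$ be the output at leaf $z$. If $C(w^*)$ contains any item, then it contains the best one. The success probability is therefore at most $U+\sum_zP_z\,p_z(x_{i(z)})$. Moreover,
$$p_z(x_{i(z)})\le\lambda+\sum_{i=1}^n(p_z-f_z)(x_i).$$
If the learner succeeds with probability at least $\delta$, then (2) and (5) give
$$\delta\le\frac\delta4+\frac\delta8+\frac\delta4+\frac{s\bar\kappa}\lambda .$$
Thus $\bar\kappa\ge3\delta\lambda/(8s)\ge c/(T\ln M)$ for some $c=c(\delta)>0$.

Given the leaf $z$, the vectors $w^*$ and $w$ are independent draws from $\nu_z$, so $\bar\kappa=\mathbb Ee^{-\Lambda\tan^2(\Phi/2)}$. Finally, $\Lambda\ge0.9L$ for large $d$ by Lemma 10(b). $\square$

### D.2 Proof of Lemma 6

(a) Since $\ell_z\le1$, we have $\nu_z\le\nu/P_z$ at every leaf of positive probability. By Lemma 10(a), $\Pr(\Phi\le\varphi\mid z)\le\sin^{d-1}\varphi/P_z$. Multiply by $P_z$ and sum over the at most $2^T$ leaves.

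(b) Let $v_1,\dots,v_T$ be the differences queried in $z$, and let $f$ be the density of $\nu_z$. The Hessian of $-\ln f$ is everywhere at most
$$H=I+\frac{\sigma^2}4\sum_jv_jv_j^{\top}.$$
As $\|v_j\|\le2$, we have $\det H\le(\operatorname{tr}H/d)^d\le(1+\sigma^2T/d)^d$.

If $w_0$ is the mode of $f$, then $f(w)\ge f(w_0)\exp(-\frac12(w-w_0)^\top H(w-w_0))$. Integrating gives
$$\sup f\le\Big(\frac{1+\sigma^2T/d}{2\pi}\Big)^{d/2}.$$
The ball of radius $2\sqrt d$ has volume at most $(8\pi e)^{d/2}$. At most a $\sin^{d-1}\varphi$ fraction of it lies within angle $\varphi$ of $w^*$. Multiplying these three bounds gives the second term in the lemma.

The marginal law of $w$ is $\nu$, so the remaining event $\|w\|>2\sqrt d$ has probability at most $(4e^{-3})^{d/2}\le e^{-d/2}$. $\square$

### D.3 Proof of Theorem 7

We use Theorem 5 in the following form. Suppose that $1\le T=o(n)$ and that $\Pr(\Phi\le\varphi)\le\beta$ for all item sets and learners. Then
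$$T\ln M\cdot\Big(\beta+e^{-0.9L\tan^2(\varphi/2)}\Big)\to0\quad\Longrightarrow\quad S_T\to0.\tag6$$
Indeed, for each fixed $\delta$, the inequality in Theorem 5 eventually fails for every learner, which forces $S_T\le2\delta$. In every application below, $T\le dR$, so $T=o(n)$ by (1).

**Lemma 11.**

*(a) For either kind of comparison, if $R$ is bounded and $T\le d/100$, then $S_T\to0$.*

*(b) For all $\epsilon\in(0,1)$ and $b\ge1$, there is an $R_0$ with the following property. If Assumption 1 holds, $R\ge R_0$, $T\le(1-\epsilon)T^*$ and $T\ln M\le(dR)^b$, then $S_T\to0$.*

*Proof.* (a) Choose $\varphi$ with $\tan^2(\varphi/2)=3/4$, so that $\sin^2\varphi=48/49$. By Lemma 6(a), we may take
$$\beta=2^{d/100}(48/49)^k=e^{-\Omega(d)}.$$
The other term in (6) is at most $n^{-2/3}\le d^{-4/3}$. Since $R$ is bounded, $T\ln M=O(d\ln d)$, and (6) applies.

(b) Choose $\sin^2\varphi=R^{\epsilon/2-1}$. By Lemma 6(a), we may take $\beta=R^{1/2-\epsilon d/4}$. Since $R\ge2$, this is at most $(dR)^{-b-1}$ for large $d$. As $\tan(\varphi/2)\ge\frac12\sin\varphi$,
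$$0.9L\tan^2(\varphi/2)\ge0.2R^{\epsilon/2}\ln d.$$
Pick $R_0\ge2$ so that $0.2R^{\epsilon/2}\ge(b+1)(1+\ln R)$ for all $R\ge R_0$. Then the other term in (6) is also at most $(dR)^{-b-1}$, and (6) applies. $\square$

*Lower bounds.* For comparisons with $T\le T^*$, we have $T\ln M\le2T^*\ln n\le(dR)^2$. The lower bound in Theorem 7(b) follows from Lemma 11(b).

For Theorem 7(a), take the $R_0$ given by $\epsilon=1/2$ and $b=2$, and let $c=1/(50\log_2R_0)$. If $R\ge R_0$, then $cT^*\le T^*/2$ and Lemma 11(b) applies. If $R<R_0$, then $cT^*\le d/100$ and Lemma 11(a) applies.

*Upper bounds.* Run LOCALIZE with $\theta=(8R)^{-1/2}\le1/4$. By Lemma 4, it makes at most $(1+\epsilon)T^*+O_{\epsilon,\delta}(d)$ queries. It reads $O(d\sqrt R\ln R)$ items, which is $o(n)$ by (1). Form the list of Lemma 2, and find its best member with fewer than $\sqrt d$ further comparisons.

This learner succeeds with probability at least $1-3\delta-o(1)$. Since $T^*\ge d/2$, it makes $O(T^*)$ queries. If $R\to\infty$, it makes at most $(1+\epsilon+o(1))T^*$ queries. As $\epsilon$ and $\delta$ are arbitrary, both upper bounds follow. $\square$

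### D.4 Proof of Theorem 8

We use the following result of Haussler (1995). Let a family of measurable sets have VC dimension $D$, let $\nu$ be a probability measure, and let $\eta\in(0,1)$. Then there is a subfamily of size at most $e(D+1)(2e/\eta)^D$ such that every member $H$ of the family has $\nu(H\triangle H')\le\eta$ for some $H'$ in the subfamily.

Apply this to $\mathcal A$ with $T=\lfloor(1-\epsilon)T^*\rfloor$ and $\eta=2^{-T}/d$. The subfamily does not depend on the items. Its members, repeated if necessary, are atoms that name no indices, so Assumption 1 holds with $\ln M=O(d^b(T+\ln d))$. Thus $T\ln M\le(dR)^{b+3}$ for large $d$, and Lemma 11(b) gives $S_T\to0$ for these atoms.

Now take any learner that uses $\mathcal A$. Replace each of the fewer than $2^T$ questions in its tree by an approximation from the subfamily. The output changes with probability at most $2^T\eta=1/d$. So on every item set, its success probability exceeds the optimum for the subfamily by at most $1/d$. Markov's inequality over the items completes the proof. $\square$

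### D.5 Proof of Theorem 9

Since $R=\Theta(\ln n/\ln d)$ in this range, it suffices to prove both bounds with $dR$ in place of $d\ln n/\ln d$.

*Lower bound.* Let $T\le dR/(10^5\max(1,\sigma^2))$. If $R\le10^3$, Lemma 11(a) applies. Otherwise $1+\sigma^2T/d\le2R/10^3$, and we choose $\varphi$ with
$$\sin^2\varphi=\frac1{4e^2(1+\sigma^2T/d)}\ge\frac{16}R .$$
By Lemma 6(b), we may take $\beta=e^{-d/2}(1+1/\sin\varphi)=e^{-\Omega(d)}$. Also $0.9L\tan^2(\varphi/2)\ge3.6\ln d$. Since $T\ln M=O(d^3)$, (6) gives $S_T\to0$.

*Upper bound: estimation.* With probability $1-o(1)$ we have $\|w^*\|\ge\sqrt d/2$. Condition on such a target. Query $m$ disjoint pairs once each, with differences $v_j=x_{2j-1}-x_{2j}$ and responses $y_j\in\{\pm1\}$. Put $\hat w=\frac1m\sum_jy_jv_j$. By symmetry, $\mathbb E\hat w=bu^*$, where
$$b=\mathbb E\big[\langle u^*,v_1\rangle\tanh(\sigma\langle w^*,v_1\rangle/2)\big].$$

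The variable $\sqrt d\langle u^*,v_1\rangle$ converges in law to $\mathcal N(0,2)$. For large $d$, its absolute value is therefore at least 1 with probability at least $1/3$. Hence $b\ge\tanh(\sigma/4)/(3\sqrt d)$.

We also have $\mathbb E\|\hat w-bu^*\|^2\le2/m$. Let $\theta=(8R)^{-1/2}$. By Markov's inequality, some $m=O_{\sigma,\delta}(dR)=o(n)$ gives $\|\hat w-bu^*\|\le b\sin\theta$ with probability at least $1-\delta/2$. In that case $\hat w$ is within angle $\theta$ of $u^*$. Lemma 2 now gives a list of at most $\sqrt d$ items that contains the best one with probability at least $1-3\delta-o(1)$.

*Upper bound: the gap at the top.* Let $q_1>q_2$ be the two largest values of $\langle u^*,x_i\rangle$. By Lemma 10(a), $G(1)$ is bounded below and $nG(2\ln n)\le1/n$. So with probability $1-o(1)$, both values are positive and their levels satisfy $1\le a_2\le a_1\le2\ln n$.

Given $q_2$, the value $q_1$ is distributed as a single draw conditioned to exceed $q_2$. For $a_2\ge1$, Lemma 10(a) gives
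$$\Pr(a_1\ge a_2+\delta\mid a_2)=\frac{G(a_2+\delta)}{G(a_2)}\ge\frac{e^{-\delta}}{\sqrt{1+\delta}}\ge1-2\delta .$$
On these events, $q_1\le\sqrt{2\ln n/k}$ and $1/(1-q_1^2)=e^{a_1/k}\le e^5$. By convexity of the level function,
$$\delta\le a_1-a_2\le(q_1-q_2)\frac{2kq_1}{1-q_1^2}\le2e^5(q_1-q_2)\sqrt{2k\ln n}.$$
Thus $\|w^*\|(q_1-q_2)=\Omega(\delta/\sqrt{\ln n})$. The best item wins a comparison against any other item with probability at least $\frac12+\Omega_{\sigma,\delta}(1/\sqrt{\ln n})$.

*Upper bound: the final tournament.* Go through the list, keeping the winner of each match. Decide each match by the majority of $O_{\sigma,\delta}(\ln n\ln d)$ comparisons. By Hoeffding's inequality, the best item loses a given match with probability at most $1/d$, and it plays at most $\sqrt d$ matches.

The tournament costs $O(\sqrt d\ln n\ln d)=o(dR)$ queries. In total, the learner makes $O_{\sigma,\delta}(dR)$ queries and fails with probability at most $5\delta+o(1)$. Rescaling $\delta$ finishes the proof. $\square$
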